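\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title[Iteration count of multigrid PCG for CR elements]
{On the iteration count of multigrid preconditioned conjugate gradients for Crouzeix-Raviart elements with jump coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

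\begin{abstract}
We count the conjugate gradient iterations needed for the Crouzeix-Raviart discretization of an elliptic problem whose coefficient jumps across the coarsest mesh. The preconditioner is the $V$-cycle with conforming coarse spaces, arithmetic is exact, and the right-hand side is the worst one. Let $h=2^{-L}$, and let $\mu$ and $\vartheta$ be two explicit ratios that measure the local and the global failure of quasi-monotonicity. In two dimensions, with lexicographic Gauss-Seidel smoothing and $\log\vartheta\le h^{-1}$, the number of iterations needed to halve the energy error is of exact order $\min\{L,\sqrt\mu\}+\log\vartheta$. The lower bound also holds in three dimensions, where it is sharp if the coefficient is quasi-monotone around edges. For two inclusions touching at a point, the supremum of the count over the contrast is at least of order $h^{-1}$, whereas the conforming method in the plane never needs more than $O(L)$ iterations.
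\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how many steps the preconditioned conjugate gradient (PCG) method really takes on the piecewise linear Crouzeix-Raviart (CR) discretization of
\begin{equation}\label{eqn:model}
-\nabla\cdot(\kappa\nabla u)=f\ \mbox{ in }\Omega,\qquad u=0\ \mbox{ on }\partial\Omega .
\end{equation}
The domain $\Omega\subset\RE^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron, and $\kappa$ takes an arbitrary positive value on each element of a fixed coarse mesh. The preconditioner $B$ is the $V$-cycle of \cite{AHZZ11,Zhu}. It smooths on the CR space and then descends through the conforming spaces on $L$ uniform refinements of the coarse mesh.

Multilevel methods for \eqref{eqn:model} are uniformly effective if $\kappa$ is quasi-monotone \cite{DSW}. Otherwise the condition number can be large; its worst case for the conforming BPX preconditioner was found by Oswald \cite{Os99}. The good performance of PCG in this situation is usually explained by showing that only a few eigenvalues are very small \cite{GH,XZ,AHZZ10,CHXZ,KXZ}, and by applying a polynomial estimate for spectra with outliers or clusters \cite{AL,SCH}. This yields upper bounds. A large condition number, or a large effective condition number, yields no lower bound, because a spectrum made of a few tight clusters is resolved in a few steps. We know of no earlier lower bound for the iteration count of these methods.

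The closest work is that of Zhu \cite{Zhu}. He proved that the condition number of $BA$ is $O(\mathcal J L^2)$, where $\mathcal J=\max\kappa/\min\kappa$, and that the effective condition number is $O(L^2)$. For the number $N(\tau)$ of steps that reduce the energy error by the factor $\tau$, this gives
\begin{equation}\label{eqn:old}
N(\tau)\lesssim L\,\log(\mathcal J L/\tau).
\end{equation}
He also observed that, in the plane, the CR system has a very small eigenvalue which the conforming system lacks, and that his three-dimensional experiments do not deteriorate with $L$. The second observation was left unexplained.

We introduce two ratios $\mu,\vartheta\in[1,\mathcal J]$ that can be read off the coarse mesh (Definition~\ref{def:mu}). Suppose that the Gauss-Seidel ordering is translation invariant, for example lexicographic, in at least one coarse element, and that $\log\vartheta\le h^{-1}$. For $d=2$ we prove
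\begin{equation}\label{eqn:new}
N(1/2)\simeq\min\{L,\sqrt\mu\}+\log\vartheta .
\end{equation}
This holds for each individual coefficient. If $\mu\ge L^2$ and $\log(\vartheta/\tau)\le 2h^{-1}$, then $N(\tau)\simeq L+\log(\vartheta/\tau)$, so the product in \eqref{eqn:old} becomes a sum. The lower bound in \eqref{eqn:new} also holds for $d=3$. It is sharp there when $\mu=1$, as in Zhu's experiment. For $d=3$ and large $\mu$ our bounds do not match.

The term $\log\vartheta$ is the cost of nonconformity. It is absent for conforming elements in the plane, and for CR elements it keeps growing until it reaches at least order $h^{-1}$. Thus the robustness of the asymptotic rate proved in \cite{Zhu} does not extend to the iteration count.

The two terms in \eqref{eqn:new} have different causes. For the first, we show that $n$ PCG steps resolve only $O(n)$ levels of the singularity at a cross point. This resembles the familiar graph diameter obstruction for sparse matrices (see \cite{Rude}), but here it acts across levels, even though every cycle visits every level. The proof uses Griebel's generating system \cite{Griebel} and exponential weights in the manner of Combes and Thomas \cite{CT}. For the second term, we show that the eigenvalues of the full $V$-cycle are $O(h)$-dense in a fixed interval. This is a rigorous local Fourier analysis (cf.\ \cite{Brandt}), carried out on waves that the coarser levels cannot see.

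Section~\ref{sec:pre} fixes the setting. Upper bounds are proved in Section~\ref{sec:upper}, and the two lower bounds in Sections~\ref{sec:levels} and~\ref{sec:jump}; Corollary~\ref{cor:main} combines them. Section~\ref{sec:ex} treats the two test problems of \cite{Zhu}.

We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if $x\lesssim y\lesssim x$. The positive constants $c,C$ depend only on the coarse mesh and the number of smoothing sweeps.

\section{Preliminaries}\label{sec:pre}

We first put the $V$-cycle in matrix form, collect the facts about PCG that we need, and define $\mu$ and $\vartheta$.

\subsection*{Finite Element Spaces}
Let $\cT_0$ be a conforming simplicial mesh of $\Omega$, with $\kappa=\kappa_T$ on each $T\in\cT_0$. Let $\cT_1,\dots,\cT_L$, $L\ge1$, be its uniform (Freudenthal) refinements \cite{Bey}. On each coarse element, $\cT_l$ is thus the image under a fixed affine map of part of the Kuhn triangulation of $2^{-l}\ZZ^d$. Put $h_l=2^{-l}$ and $h=h_L$. Elements are closed, and a \emph{face} has dimension $d-1$.

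Let $V_l\subset H^1_0(\Omega)$ be the continuous piecewise linear space on $\cT_l$. Let $V_{L+1}=V_h^{CR}$ consist of the piecewise linear functions on $\cT_L$ that are continuous at the barycenters of interior faces and vanish at those of boundary faces. Then $V_0\subset\dots\subset V_{L+1}$. All gradients are taken elementwise, and
\[
(Av,w)=a(v,w)=\int_\Omega\kappa\nabla v\cdot\nabla w,\qquad \|v\|_A^2=a(v,v),\qquad \|v\|_{0,\kappa}^2=\int_\Omega\kappa v^2 .
\]
We solve $Au=f$ in $V_h^{CR}$, identifying $f\in L^2(\Omega)$ with its projection.

For $T\in\cT_0$ and $l\le L$, let $V_l(T)$ be the continuous piecewise linear functions of level $l$ on $T$, without boundary conditions. Let $V_{L+1}(T)$ be the restriction of $V_h^{CR}$ to $T$.

\subsection*{The $V$-cycle}
The cycle makes $\nu\ge1$ Gauss-Seidel sweeps on each of the levels $L+1,\dots,1$, solves exactly in $V_0$, and repeats the relaxations in reverse order. The order of the nodes within a level is arbitrary, except where we assume:
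\begin{itemize}
\item[(O)] There is $T^*\in\cT_0$ such that, on each level, the relative order of two nodes interior to $T^*$ is unchanged by every lattice translation of that level which keeps both of them interior to $T^*$.
\end{itemize}
Lexicographic ordering satisfies (O).

Following \cite{Griebel}, list the nodal basis functions $\psi_1,\psi_2,\dots$ in the order of pre-smoothing, each $\nu$ times and with $\|\psi_i\|_A=1$. End the list with an $a$-orthonormal basis of $V_0$. Put
\[
\Phi x=\sum_i x_i\psi_i,\qquad \Phi^*f=((f,\psi_i))_i,\qquad \bA=\Phi^*A\Phi .
\]
Let $M$ be the lower triangular part of $\bA$, including the diagonal, so that $M+M^T=I+\bA$. The descent produces the coefficients $x=M^{-1}\Phi^*f$, and the ascent adds $M^{-T}(\Phi^*f-\bA x)$. Hence
\begin{equation}\label{eqn:B}
B=\Phi M^{-T}M^{-1}\Phi^* .
\end{equation}
The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $BA$ are therefore the nonzero eigenvalues of $M^{-1}\bA M^{-T}$. The largest is $1$, because $I-BA=E^*E$, where the product $E$ of the projections made in the descent annihilates $\psi_1$. So the condition number is $\cK=1/\lambda_1$. Multiplying $\kappa$ by a constant does not change $BA$.

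We write $|x|$ for the Euclidean norm and split vectors and matrices into blocks by level. Elementwise scaling gives
\begin{equation}\label{eqn:scal}
h_l^{-1}\|v\|_{0,\kappa}\simeq\min\{|x|:\ \Phi x=v,\ x\mbox{ supported on level }l\},\qquad v\in V_l,\ l\ge1 .
\end{equation}
The next two lemmas are standard in kind; we include the proofs to show that $\kappa$ does not enter the constants.

\begin{lemma}\label{lm:scs}
We have $\|\bA_{kl}\|+\|M_{kl}\|\lesssim2^{-|k-l|/2}$ and $\|M^{-1}\|\le2$. Moreover,
\begin{equation}\label{eqn:sum}
\Big|\sum_lw_l\Big|_{1,T}^2\lesssim\sum_lh_l^{-2}\|w_l\|_{0,T}^2,\qquad T\in\cT_0,\ w_l\in V_l(T).
\end{equation}
\end{lemma}
\begin{proof}
Let $k<l$ and let $K\in\cT_k$ lie in $T$. Then $\nabla w_k$ is constant on $K$. A basis function of level $l$, conforming or CR, whose node is interior to $K$ has a gradient with zero integral over $K$. So only the nodes on $\partial K$ contribute to $(\nabla w_k,\nabla w_l)_K$, and their supports fill a fraction $\lesssim2^{k-l}$ of $K$. By the Cauchy-Schwarz and inverse inequalities,
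\[
|(\nabla w_k,\nabla w_l)_T|\lesssim2^{-(l-k)/2}\,|w_k|_{1,T}\;h_l^{-1}\|w_l\|_{0,T}.
\]
This gives \eqref{eqn:sum}. Summing with the weights $\kappa_T$ and using \eqref{eqn:scal} bounds the off-diagonal blocks. The diagonal blocks have boundedly many nonzero entries in each row and column, all of modulus at most one. Finally, $x^TMx\ge\frac12|x|^2$.
\end{proof}

\begin{lemma}\label{lm:norm}
Let $D_l(v)=\min_{w\in V_l}\|v-w\|_{0,\kappa}$. For $v\in V_h^{CR}$,
\[
(B^{-1}v,v)\simeq\min_{\sum v_l=v,\ v_l\in V_l}\Big\{\|v_0\|_A^2+\sum_{l=1}^{L+1}h_l^{-2}\|v_l\|_{0,\kappa}^2\Big\}\simeq\|v\|_A^2+\sum_{l=0}^Lh_l^{-2}D_l(v)^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eqn:B} and Lemma~\ref{lm:scs}, $B$ is spectrally equivalent to $\Phi\Phi^*$. Thus $(B^{-1}v,v)\simeq\min\{|x|^2:\Phi x=v\}$, and \eqref{eqn:scal} gives the first equivalence.

Any decomposition satisfies $D_l(v)\le\sum_{k>l}\|v_k\|_{0,\kappa}$. Young's convolution inequality and $\|\bA\|\lesssim1$ then bound the third expression by the second. For the converse, telescope the $\kappa$-weighted $L^2$ projections of $v$. This gives $\|v_l\|_{0,\kappa}\le D_{l-1}(v)$ for $l\ge1$, and $v_0=v-\sum_{l\ge1}v_l$ is estimated by \eqref{eqn:sum}.
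\end{proof}

\subsection*{PCG Convergence}
For $0<\tau\le1/2$, let $N(\tau)$ be the least $n$ such that the PCG iterates, in exact arithmetic, satisfy $\|u-u_n\|_A\le\tau\|u-u_0\|_A$ for all $f$ and $u_0$. The usual polynomial bound is attained for each $n$ by some initial error \cite{Green}. Therefore
\begin{equation}\label{eqn:minimax}
N(\tau)=\min\{\deg p:\ p(0)=1,\ |p(\lambda_i)|\le\tau\mbox{ for all }i\}.
\end{equation}
Let $u_0=0$, and put $r_i=f-Au_i$, $\rho_i=(Br_i,r_i)$ and $\delta_i=\|u_{i+1}-u_i\|_A^2$. Until termination, the residuals are $B$-orthogonal and \cite{HS}
\begin{gather}
u_{i+1}-u_i=\delta_i\,B\sum_{k\le i}\frac{r_k}{\rho_k},\label{eqn:cg1}\\
(f,u_n)=\|u_n\|_A^2=\sum_{i<n}\delta_i=\|u\|_A^2-\|u-u_n\|_A^2 .\label{eqn:cg2}
\end{gather}
The step length $\delta_i/\rho_i$ is at least $1/\lambda_{\max}(BA)=1$.

\subsection*{Two Measures of the Jump}
We regard $T_\infty=\RE^d\setminus\Omega$ as one more coarse element, with $\kappa=\infty$, whose faces are the boundary faces of $\cT_0$. A \emph{chain} is a sequence of coarse elements, each of which is entered from the preceding one through a common face. It is a \emph{$t$-chain} from $T$ to $T'$ if $\kappa\ge\min\{\kappa_T,\kappa_{T'}\}/t$ on all its members.

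\begin{definition}\label{def:mu}
Let $\mu$ be the least $t\ge1$ such that any two coarse elements containing a common $(d-2)$-simplex $\sigma$ of $\cT_0$ are joined by a $t$-chain that crosses only faces containing $\sigma$. Let $\vartheta$ be the least $t\ge1$ such that any two coarse elements with a common vertex are joined by some $t$-chain. We set
\[
\ell=\min\{L,\sqrt\mu\},\qquad m=(d+1)\,\#\cT_0 .
\]
\end{definition}

Thus $\mu=1$ means quasi-monotonicity around vertices if $d=2$, and around edges if $d=3$. For $d=2$ we have $\vartheta\le\mu$.

\section{Upper Bounds}\label{sec:upper}

In this section we reduce the estimate of $(B^{-1}v,v)$ to finitely many scalar sequences indexed by the level.

For a coarse face $F$, let $\omega_F$ be the union of the one or two elements of $\cT_0$ containing it, and let $\kappa_F$ be the least value of $\kappa$ on them. Let $V_l(\omega_F)$ be the continuous piecewise linear functions of level $l$ on $\omega_F$, required to vanish on $F$ if $F\subset\partial\Omega$. For $\omega=\omega_F$ or $\omega\in\cT_0$, let $e_l(v,\omega)$ be the unweighted $L^2(\omega)$ distance from $v$ to $V_l(\omega)$. Then
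\begin{equation}\label{eqn:besov}
\sum_{l=0}^Lh_l^{-2}e_l(v,\omega)^2\lesssim|v|_{1,\omega}^2,\qquad v\in V_h^{CR}.
\end{equation}
For $v\in V_L(\omega)$ this is the classical multilevel norm estimate on a fixed domain \cite{BY,Os94}. It extends to $v\in V_h^{CR}$ because nodal averaging gives $\bar v\in V_L(\omega)$ with $h^{-1}\|v-\bar v\|_{0,\omega}+|\bar v|_{1,\omega}\lesssim|v|_{1,\omega}$; see \cite{Brenner}.

Let $s_{T,l}=s_{T,l}v$ be the $L^2(T)$ projection of $v$ onto $V_l(T)$, and let $s_{T_\infty,l}=0$. Since $\|s_{T,l+1}-s_{T,l}\|_{0,T}\le e_l(v,T)$, we have
\begin{equation}\label{eqn:incr}
\sum_{l<L}h_l^{d-2}|s_{T,l+1}(z)-s_{T,l}(z)|^2\lesssim\sum_{l<L}h_l^{-2}\|s_{T,l+1}-s_{T,l}\|_{0,T}^2\lesssim|v|_{1,T}^2
\end{equation}
at every vertex $z$ of $T\in\cT_0$. Summing over the coarse vertices $z$ and over distinct $T,T'\ni z$, define
\[
\cV_l(v)=\sum_z\sum_{T,T'\ni z}\min\{\kappa_T,\kappa_{T'}\}\,|s_{T,l}(z)-s_{T',l}(z)|^2 .
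\]

\begin{lemma}\label{lm:vertex}
Every $v\in V_h^{CR}$ satisfies $\cV_0(v)\lesssim\vartheta\|v\|_A^2$ and
\[
(B^{-1}v,v)\lesssim\mu^{d-2}\|v\|_A^2+\sum_{l=0}^Lh_l^{d-2}\cV_l(v).
\]
If $d=2$, the last sum is also $\lesssim\mu\|v\|_A^2$.
\end{lemma}
\begin{proof}
Define $w_l\in V_l$ by $w_l(y)=s_{T(y),l}(y)$ at each vertex $y$ of $\cT_l$, where $T(y)$ is a coarse element containing $y$ with the largest coefficient. Then
\begin{align*}
D_l(v)^2\le\|v-w_l\|_{0,\kappa}^2\lesssim{}&\sum_{T\in\cT_0}\kappa_Te_l(v,T)^2\\
&+h_l^d\sum_y\sum_{T,T'\ni y}\min\{\kappa_T,\kappa_{T'}\}|s_{T,l}(y)-s_{T',l}(y)|^2 .
\end{align*}
Multiply by $h_l^{-2}$, sum over $l$, and use Lemma~\ref{lm:norm}. The first sum contributes $\lesssim\|v\|_A^2$ by \eqref{eqn:besov}.

Let $[s_l]_F$ be the difference of the projections on the two sides of a coarse face $F$. Comparing both with the best approximation from $V_l(\omega_F)$ gives $h_l^d\sum_{y\in F}[s_l]_F(y)^2\lesssim e_l(v,\omega_F)^2$. Hence
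\[
\sum_F\kappa_F\sum_lh_l^{d-2}\sum_{y\in F}[s_l]_F(y)^2\lesssim\sum_F\kappa_F|v|_{1,\omega_F}^2\lesssim\|v\|_A^2 .
\]
This bounds the contribution of the nodes interior to coarse faces. At a node interior to a coarse edge ($d=3$), or at a coarse vertex ($d=2$), we telescope along a $\mu$-chain and obtain the same bound with a factor $\mu$. The coarse vertices, left as they are, contribute $\sum_lh_l^{d-2}\cV_l(v)$. This proves the last two assertions.

For the first, note that $[s_0]_F$ is bounded by $C|v|_{1,\omega_F}$. By the broken Poincar\'e inequality \cite{Brenner}, the oscillation of $s_{T,0}$ on $T$ is $\lesssim|v|_{1,T}$. Now telescope along a $\vartheta$-chain.
\end{proof}

\begin{proposition}\label{prop:eig}
The following hold whenever the indices do not exceed $\dim V_h^{CR}$.
\begin{enumerate}[\rm(a)]
\item If $d=2$, then $\cK\lesssim\min\{\mu,L^2\vartheta\}$, and $\lambda_{mk+1}\gtrsim k^2/L^2$ for $1\le k\le L$.
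\item If $d=3$, then $\cK\lesssim\mu+\vartheta$ and $\lambda_{m+1}\gtrsim1/\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{eqn:incr} and the Cauchy-Schwarz inequality, $\cV_l(v)\lesssim\cV_0(v)+L\|v\|_A^2$. Lemma~\ref{lm:vertex} now bounds $\cK$. Next, impose $s_{T,l}(z)=0$ for all $T\in\cT_0$, all vertices $z$ of $T$, and $l=\lfloor iL/k\rfloor$ with $0\le i<k$. These are $mk$ linear conditions. The discrete Friedrichs inequality on intervals of length at most $2L/k$, together with \eqref{eqn:incr}, gives $\sum_l\cV_l(v)\lesssim(L/k)^2\|v\|_A^2$. Apply Lemma~\ref{lm:vertex} and the minimax principle.

(b) We have
\[
h_l^{1/2}|s_{T,l}(z)-s_{T,0}(z)|\le\sum_{i<l}2^{-(l-i)/2}\,h_i^{1/2}|s_{T,i+1}(z)-s_{T,i}(z)| .
\]
So Young's inequality, \eqref{eqn:incr} and Lemma~\ref{lm:vertex} yield
\begin{equation}\label{eqn:3d}
(B^{-1}v,v)\lesssim\mu\|v\|_A^2+\cV_0(v).
\end{equation}
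The term $\cV_0(v)$ is $\lesssim\vartheta\|v\|_A^2$, and it vanishes on a subspace of codimension at most $m$.
\end{proof}

In the plane, PCG therefore converges at a rate independent of both $L$ and $\kappa$ after a delay.

\begin{theorem}\label{thm:upper}
For every ordering of the nodes,
\[
N(\tau)\lesssim\begin{cases}\min\{L,\ \sqrt\mu\log(1/\tau)\}+\log(\vartheta/\tau),&d=2,\\[2pt] \sqrt\mu\,\log(\mu\vartheta/\tau),&d=3.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $d=2$. The Chebyshev bound and $\cK\lesssim\mu$ give $N(\tau)\lesssim\sqrt\mu\log(1/\tau)$. For the other estimate we may assume $\dim V_h^{CR}>mL$. Take $p(t)=(1-t)^s\prod_{i\le mL}(1-t/\lambda_i)$. It vanishes at the first $mL$ eigenvalues. The others lie in $[c,1]$ by Proposition~\ref{prop:eig}, and at each of them
\[
|p|\le(1-c)^s\prod_{i\le mL}\lambda_i^{-1}\le(1-c)^s\,\cK^m\prod_{k=1}^{L-1}\Big(\frac{CL^2}{k^2}\Big)^m\le(1-c)^s\,\cK^me^{CL}.
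\]
Since $\cK\lesssim L^2\vartheta$, we get $N(\tau)\lesssim L+\log(\vartheta/\tau)$.

For $d=3$, multiply $\prod_{i\le m}(1-t/\lambda_i)$ by the normalized Chebyshev polynomial of degree $s$ for $[c/\mu,1]$. The product is bounded on the spectrum by $2\cK^m\exp(-cs/\sqrt\mu)$.
\end{proof}

\section{Stagnation at Cross Points and Edges}\label{sec:levels}

In this section the ordering is arbitrary. We start by showing that a polynomial in $BA$ moves information only slowly toward the fine levels.

\begin{lemma}\label{lm:prop}
There are constants $\alpha>0$ and $C_1\ge1$ with the following property. Suppose that, for some level $j$,
\begin{equation}\tag{F1}
|(\Phi^*f)_k|\lesssim\min\{1,2^{j-k}\}\qquad\mbox{for all levels }k.
\end{equation}
Let $q(t)=\sum_sq_st^s$ and $0\le R\le L-j$. Then $q(BA)Bf=w+w'$, where $w\in V_{j+R}$ and
\[
\|w'\|_A+|(f,w')|\lesssim2^{-\alpha R}\sum_s|q_s|C_1^s .
\]
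\end{lemma}
\begin{proof}
Let $W$ multiply the block of level $k$ by $2^{\alpha(k-j)}$. By Lemma~\ref{lm:scs}, if $\alpha\in(0,1/2)$ is small enough, then
\[
\|WXW^{-1}-X\|\le C\sum_{s\ge1}(2^{\alpha s}-1)2^{-s/2}\le\tfrac14\qquad\mbox{for }X=M,\ M^T,\ \bA .
\]
Hence $WM^{-1}W^{-1}$ and $WM^{-T}W^{-1}$ have norm at most $4$, and $\|WM^{-T}M^{-1}\bA W^{-1}\|\le C_1$. By \eqref{eqn:B}, $q(BA)Bf=\Phi x$ with
\[
x=q(M^{-T}M^{-1}\bA)\,M^{-T}M^{-1}\Phi^*f .
\]
Since $|W\Phi^*f|\lesssim1$, we obtain $|Wx|\lesssim\sum_s|q_s|C_1^s$. Let $x'$ be the part of $x$ on the levels above $j+R$, and put $w'=\Phi x'$. Then $|x'|\le2^{-\alpha R}|Wx|$, and $\|w'\|_A+|(f,w')|\lesssim|x'|$ by Lemma~\ref{lm:scs} and (F1).
\end{proof}

A polynomial with very large coefficients could overcome this decay. The next proposition shows that the polynomial chosen by PCG does not.

\begin{proposition}\label{prop:stag}
Let $f$ satisfy {\rm(F1)} with $j\le L/2$. Suppose that, for a constant $R_0$ and all integers $R\in[R_0,\ell/4]$,
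\begin{enumerate}
\item[\rm(F2)] some $v\in V_h^{CR}$ satisfies $(f,v)\gtrsim1$, $\|v\|_A^2\lesssim1/R$ and $(B^{-1}v,v)\lesssim R$;
\item[\rm(F3)] $|(f,w)|\lesssim\sqrt R\,\|w\|_A$ for all $w\in V_{j+R}$.
\end{enumerate}
If $u_0=0$ and $1\le n\le c\ell$, then $\|u_n\|_A^2\simeq n$, whereas $\|u\|_A^2\gtrsim\ell$.
\end{proposition}
\begin{proof}
Using (F2) with $R=\lfloor\ell/4\rfloor$, we get $\|u\|_A^2\ge(f,v)^2/\|v\|_A^2\gtrsim\ell$. Let $\Lambda$ be a large constant, to be fixed below. We take $c$ so small, in terms of $\Lambda$, that $\Lambda n<\|u\|_A^2$ and that all values of $R$ used below are at most $\ell/4$. The constants in Steps 1--3 do not depend on $\Lambda$.

\emph{Step 1.} Suppose that $\|u_k\|_A^2\le\Lambda n$ for all $k<n'$. Then $r_k\ne0$ for these $k$, and we claim that
\begin{equation}\label{eqn:theta}
\Theta:=\sum_{k<n'}\rho_k^{-1}\lesssim\Lambda n .
\end{equation}
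Take $v$ from (F2) with $R=\lceil C'\Lambda n\rceil$. If $C'$ is large, then $(r_k,v)=(f,v)-a(u_k,v)\gtrsim1$. So $y=\sum_{k<n'}r_k/\rho_k$ satisfies $(y,v)\gtrsim\Theta$, while $(By,y)=\Theta$ by orthogonality. Thus $\Theta^2\lesssim\Theta\,(B^{-1}v,v)$, which gives \eqref{eqn:theta}.

\emph{Step 2.} Assume, for a contradiction, that $\|u_{n'}\|_A^2\ge\Lambda n$ for some $n'\le n$, and take the least such $n'$. Shorten the last step, by decreasing $\delta_{n'-1}$ in \eqref{eqn:cg1}, until $\sum_{i<n'}\delta_i=\Lambda n$. By \eqref{eqn:cg2} and convexity, the resulting function $\tilde u$ satisfies
\[
\|\tilde u\|_A^2\le(f,\tilde u)=\Lambda n .
\]
Write $r_k=p_k(AB)f$. By \eqref{eqn:cg1}, $\tilde u=q(BA)Bf$, where
\[
q(t)=\sum_{k\le i<n'}\frac{\delta_i}{\rho_k}\,p_k(t),\qquad p_k(t)=1-t\sum_{k'\le i<k}\frac{\delta_i}{\rho_{k'}}\,p_{k'}(t).
\]
Iterating, we see that $|q_{s-1}|$ is the sum of the products $\delta_{i_1}\cdots\delta_{i_s}/(\rho_{k_1}\cdots\rho_{k_s})$ over $k_1\le i_1<k_2\le\dots\le i_s<n'$. Both index sequences increase strictly, so $|q_{s-1}|\le(\Lambda n\,\Theta)^s/(s!)^2$. (This is the classical series estimate for a Stieltjes string.) By \eqref{eqn:theta}, and because $\sum_{s\le n}t^s/s!\le(et/n)^n$ for $t\ge n$,
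\[
\sum_s|q_s|C_1^s\le\Big(\sum_{s\le n}\frac{(C\Lambda n)^s}{s!}\Big)^2\le(eC\Lambda)^{2n}.
\]

\emph{Step 3.} Split $\tilde u$ by Lemma~\ref{lm:prop} and apply (F3). This gives
\[
\Lambda n=(f,\tilde u)\lesssim\sqrt R\,\big(\sqrt{\Lambda n}+2^{-\alpha R}(eC\Lambda)^{2n}\big).
\]
With $R=\lceil\eta\Lambda n\rceil$ and $\eta\Lambda\ge\max\{1,R_0\}$, we obtain
\[
1\lesssim\sqrt\eta\,\big[1+\big(2^{-\alpha\eta\Lambda}(eC\Lambda)^2\big)^n\big].
\]
Fix $\eta$ small, and then $\Lambda$ so large that the bracket is at most $2$. This is a contradiction. Hence $\|u_n\|_A^2<\Lambda n$.

Step 1 now applies with $n'=n$. Since $\delta_i\ge\rho_i$, we conclude that $n^2\le\big(\sum_{i<n}\delta_i\big)\big(\sum_{i<n}\rho_i^{-1}\big)\lesssim n\|u_n\|_A^2$.
\end{proof}

It remains to find such an $f$ for every coefficient. The test functions vary logarithmically in the distance to the cross point or edge, in the spirit of the counterexamples in \cite{Os99}.

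\begin{theorem}\label{thm:levels}
Let $d\in\{2,3\}$. For every coefficient and every ordering there is $f$ such that, for $u_0=0$ and $1\le n\le c\ell$,
\[
\|u\|_A^2-\|u-u_n\|_A^2\simeq n,\qquad\|u\|_A^2\gtrsim\ell .
\]
In particular, $N(\tau)\ge N(1/2)\gtrsim\min\{L,\sqrt\mu\}$.
\end{theorem}
\begin{proof}
We may assume that $\ell$ is large. Let $\mu$ be attained at the $(d-2)$-simplex $\sigma$ by the elements $T,T'$. The coarse elements containing $\sigma$ form a cycle. The two arcs from $T$ to $T'$ contain elements $S$ and $S'$, respectively, on which $\kappa\le\min\{\kappa_T,\kappa_{T'}\}/\mu$. Deleting $S$ and $S'$ leaves two arcs. Replace $T$ and $T'$ by elements with the largest coefficient in these arcs, name them so that $\kappa_T\le\kappa_{T'}$, and scale $\kappa$ so that $\kappa_T=1$. If $\cS$ is the arc containing $T$, then
\[
\kappa\le1\mbox{ on }\cS,\qquad\kappa\le1/\mu\mbox{ on }S\cup S',\qquad\kappa_{T'}\ge1 .
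\]

Let $g_l(w)$ be the mean over $\sigma$ of $s_{T,l}w-s_{T',l}w$; for $d=2$ this is a point value. Put $j=\lfloor L/2\rfloor$ and define $f$ by $(f,w)=g_j(w)$. Since $\sigma$ has codimension two,
\begin{equation}\label{eqn:trace}
|\mathrm{mean}_\sigma\,s|\lesssim h_l^{-1}\|s\|_{0,T},\qquad s\in V_l(T),
\end{equation}
and likewise on $T'$ if $T'\ne T_\infty$. Thus $|g_l(w)|\lesssim h_l^{-1}\|w\|_{0,\kappa}$. Moreover $g_l$ vanishes on $V_l$. Together with \eqref{eqn:scal}, this proves (F1). For $w\in V_{j+R}$ we have $g_j(w)=\sum_{l=j}^{j+R-1}(g_l-g_{l+1})(w)$, so (F3) follows from \eqref{eqn:trace} and \eqref{eqn:incr}.

We turn to (F2). If $d=2$, let $\chi=1$ at the point $\sigma$. If $d=3$, let $\chi$ be the tent function on $\sigma$ that equals $1$ at the midpoint and $0$ at the ends. For $l\ge1$, let $\phi_l$ be the continuous piecewise linear function on $\cT_l$ that equals $\chi$ on $\sigma$ and vanishes at all other nodes. For $2\le l\le L$, let $b_l$ have the nodal values of $\phi_{l-1}-\phi_l$ in $\cS$, and the value zero at all other nodes.

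A node where $\phi_{l-1}\ne\phi_l$ is interior to a coarse simplex that strictly contains $\sigma$. Hence $b_l\in V_l$ is supported in $\cS\cup S\cup S'$, and $b_l=\phi_{l-1}-\phi_l$ on $\cS$. The unweighted $L^2$ norms of $\phi_l$ and $b_l$ are $\lesssim h_l$. Put
\[
v=\sum_l\gamma_lb_l,\qquad\gamma_l=\max\{0,\,1-|l-j|/R\}.
\]
Since $R\le L/4$, only indices $2\le l\le L$ occur. Lemma~\ref{lm:norm} gives $(B^{-1}v,v)\lesssim R$. On $\cS$, summation by parts gives $v=\sum_l(\gamma_{l+1}-\gamma_l)\phi_l$. Applying \eqref{eqn:sum} to this expansion on $\cS$, and to the original one on $S\cup S'$, we find
\[
\|v\|_A^2\lesssim\sum_l(\gamma_{l+1}-\gamma_l)^2+\frac1\mu\sum_l\gamma_l^2\lesssim\frac1R+\frac R\mu\lesssim\frac1R .
\]
Finally, $s_{T',j}v=0$. The mean of $s_{T,j}\phi_l$ over $\sigma$ equals $\mathrm{mean}_\sigma\chi\ge\frac12$ for $l\le j$, and it is $O(2^{j-l})$ for $l>j$ by \eqref{eqn:trace}. Thus $g_j(v)=\gamma_{j+1}\,\mathrm{mean}_\sigma\chi+O(1/R)\ge\frac14$ for $R\ge R_0$. Proposition~\ref{prop:stag} and \eqref{eqn:cg2} finish the proof.
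\end{proof}

\section{The Cost of the Smallest Eigenvalue}\label{sec:jump}

We now prove that one small eigenvalue forces a delay proportional to its logarithm. First we relate this eigenvalue to $\vartheta$. Here we use the fact that CR functions need not be continuous at vertices or along edges in three dimensions.

\begin{lemma}\label{lm:K}
We have $\cK\gtrsim h\vartheta$ and $\cK\gtrsim\mu^{-m}\vartheta$. Hence $\log\vartheta\le\log\cK+C\ell$.
\end{lemma}
\begin{proof}
We may assume $\vartheta>1$. Let it be attained by $T,T'\ni z$, and put $b=\min\{\kappa_T,\kappa_{T'}\}/\vartheta$. Then $T$ and $T'$ lie in different face-connected components of $\{\kappa>b\}$. Name them so that the component $\cC$ of $T$ does not contain $T_\infty$. If $v\in V_h^{CR}$, extended by zero, equals $1$ on $T$ and $0$ on $T'$, then continuity of $V_0$ at $z$ and Lemma~\ref{lm:norm} give
\begin{equation}\label{eqn:D0}
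(B^{-1}v,v)\gtrsim D_0(v)^2\gtrsim b\vartheta .
\end{equation}
Take the CR function with value $1$ at the barycenters of the fine faces in $\cC$ and $0$ at all others. It is nonconstant only on $O(h^{1-d})$ fine elements, and $\kappa\le b$ on these. So $\|v\|_A^2\lesssim b/h$, which proves the first bound.

The second bound is trivial if $\vartheta\le\mu^m$, and hence if $d=2$. Let $d=3$ and $\vartheta>\mu^m$. Choose $t=b\mu^i$, $0\le i\le m$, such that $\kappa$ takes no value in $(t,t\mu]$. Then $b\le t<b\vartheta$. Let $\cC$ now be the component of $T$ in $\{\kappa>t\}$, and let $\cC'\supset T'\cup T_\infty$ be the union of the other components. These two sets share no edge, since a $\mu$-chain around it would connect them within $\{\kappa>t\}$. Therefore
\[
U=\frac{\mathrm{dist}(\cdot,\cC')}{\mathrm{dist}(\cdot,\cC)+\mathrm{dist}(\cdot,\cC')}
\]
has a gradient bounded by $C$ over the distance to the coarse vertices. Thus $U\in H_0^1(\Omega)$ and $\int\kappa|\nabla U|^2\lesssim t$. Let $v$ be the CR function with the same face means as $U$. Its gradient is the elementwise mean of $\nabla U$, so $\|v\|_A^2\lesssim t\le b\mu^m$. Now use \eqref{eqn:D0}.
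\end{proof}

We must next exclude that the rest of the spectrum collapses into a few clusters. Assume (O). Use affine coordinates in which $\cT_L$ on $T^*$ is part of the Kuhn triangulation of $\ZZ^d$. Then $T^*$ contains a cube of side $\gtrsim h^{-1}$. After scaling $\kappa$, the form on $T^*$ is $\int G\nabla v\cdot\nabla w$ with a fixed positive definite matrix $G$.

Fix an integer $J$, put $P=2^J$, and call the levels $L-J,\dots,L+1$ \emph{active}. If $L-J$ is large, (O) allows us to extend the active basis functions, and the relative order of overlapping ones, periodically to $\RE^d$. We obtain banded infinite matrices $\bA_\infty$ and $M_\infty$. They commute with translations by $P\ZZ^d$ and satisfy $M_\infty+M_\infty^T=I+\bA_\infty$. Only finitely many order patterns are possible on each level.

For complex $z\ne0$, let $X_z$ be the space of coefficient vectors that are multiplied by $-1$, $z$ and (if $d=3$) $1$ under the translations by $P\be_1$, $P\be_2$ and $P\be_3$. Identify such a vector with its values on one period cell. The restrictions of $\bA_\infty$, $M_\infty$ and $M_\infty^T$ to $X_z$ are then matrices $\bA(z)$, $M(z)$ and $M'(z)$ of Laurent polynomials. For $|z|=1$, $M'(z)=M(z)^*$, and $M(z)$ is invertible since its Hermitian part is at least $\frac12I$. Let $\Gamma=\{e^{it}:\pi/4\le t\le3\pi/4\}$.

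\begin{lemma}\label{lm:band}
One can choose $J$, depending only on $\cT_0$ and $\nu$, so that the following holds. There is a closed interval $\mathcal I\subset[c,1]$ of length $\gtrsim1$ such that each $\lambda\in\mathcal I$ satisfies
\begin{equation}\label{eqn:bloch}
\bA_\infty x=\lambda M_\infty M_\infty^Tx\qquad\mbox{for some }z\in\Gamma\mbox{ and }0\ne x\in X_z .
\end{equation}
\end{lemma}
\begin{proof}
Let $Y_z=\Phi X_z$. This is the space of all CR functions on $\RE^d$ with the given multipliers, and its dimension $r$ does not depend on $z$.

\emph{Step 1: discrete harmonic waves.} Let $\hat A(\xi)$ be the matrix of the CR stiffness operator on functions with $v(\cdot+n)=e^{i\xi\cdot n}v$ for $n\in\ZZ^d$. Take $\xi_3=0$ if $d=3$, and consider the trigonometric polynomial $\Delta(\xi_1,\xi_2)=\det\hat A(\xi)$.

For real $\xi$, $\hat A(\xi)$ is positive semidefinite, and the kernel of $\hat A(0)$ consists of the constants. The energy on two adjacent cells controls the squared $L^2$ norm of $v(\cdot+\be_k)-v=(e^{i\xi_k}-1)v$ on one cell. So the least eigenvalue is $\gtrsim|\xi|^2$ near $0$, and the Taylor series of $\Delta$ starts with a positive definite quadratic form $Q$.

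The polynomial $Q(1,\cdot)$ has a simple nonreal root $\omega_0$. The implicit function theorem, applied to $t^{-2}\Delta(t,t\omega)$, gives an analytic function $\omega(t)$ with $\omega(0)=\omega_0$ and $\Delta(t,t\omega(t))=0$. It is not constant. Indeed, the numbers $n_1+\omega_0n_2$, $n\in\ZZ^2$, are distinct, so $\Delta(t,t\omega_0)\equiv0$ would force $\Delta\equiv0$.

Put $z_J=\exp(i\pi\omega(\pi/2^J))$ and $z_\infty=\exp(i\pi\omega_0)$. Then $z_J\to z_\infty$, and $z_J\ne z_\infty$ for large $J$. Taking $t=\pi/P$, we see that $Y_{z_J}$ contains a nonzero function that is $a$-orthogonal to all basis functions. Since $\bA(z)x$ depends only on $\Phi x$, it follows that $\operatorname{rank}\bA(z_J)<r$.

\emph{Step 2: $M(z_J)$ and $M'(z_J)$ are invertible for large $J$.} These matrices are block triangular by level. On a level of mesh width $2^{-k}P$, the diagonal block is a convolution. It is invertible on $X_z$ if its symbol $\hat m(\theta)$ is invertible at all $\theta$ with
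\[
e^{i2^k\theta_1}=-1,\qquad e^{i2^k\theta_2}=z,\qquad e^{i2^k\theta_3}=1\ \ (\mbox{if }d=3).
\]
By scale invariance, $\hat m$ belongs to a finite family of trigonometric matrix polynomials that does not depend on $J$ or $k$. For real $\theta$, the Hermitian part of $\hat m(\theta)$ is at least $\frac12I$. Hence $\hat m$ is invertible in a fixed strip $|\operatorname{Im}\theta|\le c$.

For $z$ near $z_\infty$ we have $|\operatorname{Im}\theta|\lesssim2^{-k}$, which settles all $k\ge k_0$. For $k<k_0$, the variables $\theta_1$ and $\theta_3$ take finitely many real values modulo $2\pi$. For each of them, $\det\hat m$ is a nonzero Laurent polynomial in $e^{i\theta_2}$. Thus the exceptional $z$ near $z_\infty$ lie in a finite set independent of $J$ and of the ordering. By Step 1, we can fix $J$ so that $z_J$ avoids this set.

\emph{Step 3.} Let $\Pi(z)$ be the sum of the principal minors of order $r$ of $(M(z)M'(z))^{-1}\bA(z)$. This rational function vanishes at $z_J$. For $|z|=1$, $x^*\bA(z)x$ is the energy of $\Phi x$ on a period cell, and $Y_z$ contains no nonzero constant. So there are exactly $r$ nonzero eigenvalues, all positive, and $\Pi(z)>0$ is their product. They are at most $1$, because $MM^*-\bA=(M-I)(M-I)^*$.

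It follows that $\Pi$ is not constant, and so it is not constant on $\Gamma$. One of the ordered positive eigenvalues is therefore a nonconstant continuous function on $\Gamma$. Let $\mathcal I$ be its range. The bounds on $\mathcal I$ are uniform because the $J+2$ active levels admit only finitely many patterns.
\end{proof}

\begin{proposition}\label{prop:dense}
If {\rm(O)} holds and $h\le c$, then every $\lambda\in\mathcal I$ lies within distance $Ch$ of an eigenvalue of $BA$.
\end{proposition}
\begin{proof}
Take $z$ and $x$ from \eqref{eqn:bloch}. Put $H=2P$ and $\zeta=(1,z^2,1)$, omitting the last entry if $d=2$. Then $x=\sum_{n\in\ZZ^d}\zeta^nx^0(\cdot-Hn)$, where $x^0$ is the part of $x$ with nodes in $[0,H)^d$. Normalize $|x^0|=1$. Choose a cutoff $0\le c_n\le1$ whose first differences are $O(h)$, which equals $1$ for $\gtrsim h^{-d}$ indices, and which is supported on cells well inside $T^*$. We regard
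\[
x^c=\sum_nc_n\zeta^nx^0(\cdot-Hn)
\]
as a vector of the finite system, equal to zero on the inactive levels. Then $|x^c|\gtrsim h^{-d/2}$. It suffices to prove
\begin{equation}\label{eqn:quasi}
|(\bA-\lambda MM^T)x^c|\lesssim h^{1-d/2}.
\end{equation}
Indeed, $y=M^Tx^c$ then satisfies $|(M^{-1}\bA M^{-T}-\lambda)y|\lesssim h|y|$. The symmetric matrix $M^{-1}\bA M^{-T}$ thus has an eigenvalue within $Ch$ of $\lambda$, and this eigenvalue is nonzero for small $h$.

On the active rows, \eqref{eqn:bloch} and bandedness show that the residual has $O(h^{-d})$ nonzero entries, each of size $O(h)$.

The inactive functions come last in the list. Hence $M^Tx^c$ vanishes on them, and the residual in an inactive row $i$ equals $a(w,\psi_i)$, where
\[
w=\sum_nc_n\zeta^nw^0(\cdot-Hn),\qquad w^0=\Phi(x^0-\lambda M_\infty^Tx^0).
\]
Since $\|\bA\|\lesssim1$, it remains to show that
\begin{equation}\label{eqn:coarse}
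|a(w,\varphi)|\lesssim h^{1-d/2}\|\varphi\|_A,\qquad\varphi\in V_{L-J-1}.
\end{equation}

Let $\Psi_n$ be the hat functions of the Kuhn mesh $H\ZZ^d$. Put $\beta_n=a(w^0,\Psi_n)$ and $\beta(t)=\sum_n\beta_nt^n$. This Laurent polynomial in $t=(t_1,\dots,t_d)$ has bounded degree and coefficients. It vanishes at $(1,\dots,1)$, because $\sum_n\Psi_n=1$.

It also vanishes at $\zeta^{-1}$. To see this, note that $\beta(\zeta^{-1})=a(w_\infty,\Psi_0)$, where $w_\infty=\Phi(x-\lambda M_\infty^Tx)$ changes sign under translation by $\frac H2\be_1$. By periodicity,
\[
a(w_\infty,\Psi_0)=\int_{(0,H)\times\RE^{d-1}}G\nabla w_\infty\cdot\nabla\sum_{k\in\ZZ}\Psi_{k\be_1}.
\]
The last sum is the hat function of the Kuhn mesh in the remaining $d-1$ variables, since both are piecewise linear with the same nodal values. It does not depend on the first variable, so the integral is zero.

We can therefore write $\beta=\sum_k(t_k-1)\beta^k=\sum_k(\zeta_kt_k-1)\tilde\beta^k$. Combine these two expansions by means of the identity
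\[
1=\frac{(z^2t_2-1)-z^2(t_2-1)}{z^2-1},\qquad|z^2-1|\ge\sqrt2\ \mbox{ on }\Gamma .
\]
This gives $\beta=\sum_{k,k'}(\zeta_kt_k-1)(t_{k'}-1)\beta^{kk'}$, where the Laurent polynomials $\beta^{kk'}$ have bounded degrees and coefficients.

Let $t_k$ act as the shift $n\mapsto n+\be_k$ on the nodal values of $\varphi$. Then $a(w,\varphi)=\sum_nc_n\zeta^n(\beta(t)\varphi)_n$. For any sequence $F$,
\[
\sum_nc_n\zeta^n\big((\zeta_kt_k-1)F\big)_n=\sum_n(c_{n-\be_k}-c_n)\zeta^nF_n .
\]
The differences of $c$ have Euclidean norm $\lesssim h^{1-d/2}$. The differences $(t_{k'}-1)\varphi$ inside $T^*$ have Euclidean norm $\lesssim\|\varphi\|_A$. This proves \eqref{eqn:coarse}, and with it \eqref{eqn:quasi}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\in\{2,3\}$ and assume {\rm(O)}. For every coefficient and every $0<\tau\le1/2$,
\[
N(\tau)\gtrsim\min\{L,\sqrt\mu\}+\min\{\log(\vartheta/\tau),\,h^{-1}\}.
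\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:levels} and Lemma~\ref{lm:K}, it is enough to show that $n=N(\tau)\gtrsim\min\{\log(\cK/\tau),h^{-1}\}$. We may assume $1\le n\le c/h$ with $c$ small. Let $p$ be a minimizer in \eqref{eqn:minimax}.

By Proposition~\ref{prop:dense}, applied at $n+1$ equally spaced points of $\mathcal I$, there are eigenvalues $t_0,\dots,t_n$ with $|t_i-t_k|\ge|i-k|\,|\mathcal I|/(2n)$. Lagrange interpolation at these points gives, for complex $|t|\le2$,
\[
|p(t)|\le\tau\,3^n\Big(\frac{2n}{|\mathcal I|}\Big)^n\sum_{i=0}^n\frac1{i!\,(n-i)!}\le\tau\Big(\frac{12e}{|\mathcal I|}\Big)^n\le\tau C^n .
\]
By Cauchy's estimate, $|p'|\le\tau C^n$ on $[0,1]$. Therefore $\frac12\le|p(0)-p(\lambda_1)|\le\tau C^n/\cK$, and the claim follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the iteration count.

\begin{corollary}\label{cor:main}
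Assume {\rm(O)}, $0<\tau\le1/2$ and $\log(\vartheta/\tau)\le2h^{-1}$.
\begin{enumerate}[\rm(a)]
\item If $d=2$, then $N(1/2)\simeq\min\{L,\sqrt\mu\}+\log\vartheta$.
\item If $d=2$ and $\mu\ge L^2$, then $N(\tau)\simeq L+\log(\vartheta/\tau)$.
\item If $d=3$ and $\mu=1$, then $N(\tau)\simeq\log(\vartheta/\tau)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rk:conf}
Lemmas~\ref{lm:norm} and~\ref{lm:vertex} hold, with the same proofs, for the conforming $V$-cycle on $V_L$. In that case $s_{T,L}v=v$, so $\cV_L(v)=0$. For $d=2$, \eqref{eqn:incr} then gives the known bound $\cK\lesssim L^2$ (cf.\ \cite{Os99,XZ}), and so $N(1/2)\lesssim L$ for every $\kappa$. The unbounded term $\log\vartheta$ thus comes from the CR level.
\end{remark}

\begin{remark}
Part (a) holds for any fixed $\tau$, with constants depending on $\tau$. We have not found the sharp dependence on $\tau$ when $d=2$ and $1\ll\mu\ll L^2$, nor matching bounds when $d=3$ and $\mu$ is large. Condition (O) excludes red-black ordering, to which Theorems~\ref{thm:upper} and~\ref{thm:levels} still apply.
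\end{remark}

\section{Two Examples}\label{sec:ex}

We finish with the configurations tested in \cite[Section 4]{Zhu}; all numbers below are quoted from there. Let $\kappa=1$ on two congruent squares or cubes $\Omega_1,\Omega_2$ that stay away from $\partial\Omega$ and touch at one corner $z$. Let $\kappa=\varepsilon\le1$ elsewhere. (We read the first square in \cite{Zhu} as $[-\frac12,0]^2$.) In both dimensions $\vartheta=1/\varepsilon$. Under (O), Theorem~\ref{thm:lower} gives
\[
\sup_{0<\varepsilon\le1}N(1/2)\gtrsim h^{-1}.
\]
The contrast needed for this is exponentially large in $h^{-1}$. The point is that the growth in $\log(1/\varepsilon)$ does not level off at any power of $L$.

In the first example $d=2$ and $\mu=1/\varepsilon$. Under the hypotheses of Corollary~\ref{cor:main},
\[
N(1/2)\simeq\min\{L,\varepsilon^{-1/2}\}+\log(1/\varepsilon).
\]
Here the stagnation already occurs for a fixed, piecewise constant load.

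\begin{proposition}
In this example, for every ordering, $\cK\simeq1/\varepsilon$. If $f=1_{\Omega_1}-1_{\Omega_2}$, $u_0=0$ and $1\le n\le c\ell$, then $\|u_n\|_A^2\simeq n$ and
\[
\|u-u_n\|_A^2\ge(1-C\varepsilon Ln)\,\|u\|_A^2 .
\]
\end{proposition}
\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:levels}, with $\sigma=z$, $T\subset\Omega_1$, $T'\subset\Omega_2$, and $\cS$ the elements of $\Omega_1$ at $z$. In the plane, $\phi_0$ and $b_1$ are defined as well. Let $v^0\in V_0$ equal $1$ at the vertices in $\overline\Omega_1\setminus\{z\}$ and $0$ at the others.

By the Poincar\'e inequality on each square, $|(f,w)-|\Omega_1|\,g_0(w)|\lesssim\|w\|_A$. This gives (F3) with $j=0$, and (F1) on level $0$. On the other levels, (F1) follows from $|(f,w)|\lesssim\|w\|_{0,\kappa}$. For (F2), take $v=v^0+\sum_{l=1}^R(1-\frac{l-1}R)b_l$. It vanishes on $\Omega_2$ and equals $1-R^{-1}\sum_{l=1}^R\phi_l$ on $\Omega_1$. Hence $(f,v)=|\Omega_1|-O(1/R)$, $\|v\|_A^2\lesssim1/R+\varepsilon R$, and $(B^{-1}v,v)\lesssim R$. Proposition~\ref{prop:stag} gives $\|u_n\|_A^2\simeq n$.

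Next let $b_{L+1}\in V_h^{CR}$ agree with $\phi_L$ at the edge midpoints in $\overline\Omega_1$ and vanish at the others. Then $v^*=v^0+\sum_{l=1}^{L+1}b_l$ equals $1$ on $\Omega_1$ and $0$ on $\Omega_2$. By \eqref{eqn:sum}, $\|v^*\|_A^2\lesssim\varepsilon L$. Thus $\|u\|_A^2\gtrsim1/(\varepsilon L)$, and \eqref{eqn:cg2} gives the error bound. Finally, continuity at $z$ gives $D_l(v^*)\gtrsim h_l$ for all $l\le L$. So $(B^{-1}v^*,v^*)\gtrsim L$ and $\cK\gtrsim1/\varepsilon$. The reverse bound is in Proposition~\ref{prop:eig}.
\end{proof}

For $\varepsilon\ll L^{-2}$, the first $cL$ steps therefore leave the error almost unchanged. The published computations use too few levels to test an asymptotic law, but they are consistent with these results. For $\varepsilon\le10^{-2}$, the product $\varepsilon\cK$ lies between $0.21$ and $0.28$ on all five levels. The iteration counts over these levels are $8,10,10,10,10$ for $\varepsilon=1$ and $15,16,17,20,21$ for $\varepsilon=10^{-5}$.

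In the second example $d=3$. The cubes share no edge, so $\mu=1$. Under the hypotheses of Corollary~\ref{cor:main},
\[
N(\tau)\simeq\log\frac1{\varepsilon\tau},
\]
with no dependence on the number of levels. Moreover, fix coarse elements $T\subset\Omega_1$ and $T'\subset\Omega_2$ at $z$. Under the single condition $s_{T,0}(z)=s_{T',0}(z)$, the chains in the proof of Lemma~\ref{lm:vertex} may pass directly from $T$ to $T'$, and so $\cV_0(v)\lesssim\|v\|_A^2$. By \eqref{eqn:3d}, $\lambda_2\gtrsim1$ uniformly in $L$ and $\varepsilon$, for every ordering. This explains the level independence observed in \cite{Zhu}. The counts reported there are $13,18,19,19$ over four levels at $\varepsilon=10^{-5}$. On the finest level they are $11,14,17,19,21$ for $\varepsilon=1,10^{-1},10^{-3},10^{-5},10^{-7}$.

\begin{thebibliography}{99}

\bibitem{AL}
O.~Axelsson and G.~Lindskog.
\newblock On the rate of convergence of the preconditioned conjugate gradient method.
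\newblock {\em Numer. Math.}, 48:499--523, 1986.

\bibitem{AHZZ10}
B.~Ayuso~de Dios, M.~Holst, Y.~Zhu, and L.~Zikatanov.
\newblock Multilevel preconditioners for discontinuous Galerkin approximations of elliptic problems with jump coefficients.
\newblock arXiv:1012.1287, 2010.

\bibitem{AHZZ11}
B.~Ayuso~de Dios, M.~Holst, Y.~Zhu, and L.~Zikatanov.
\newblock Multigrid preconditioner for nonconforming discretization of elliptic problems with jump coefficients.
\newblock arXiv:1107.2160, 2011.

\bibitem{Bey}
J.~Bey.
\newblock Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes.
\newblock {\em Numer. Math.}, 85:1--29, 2000.

\bibitem{BY}
F.~Bornemann and H.~Yserentant.
\newblock A basic norm equivalence for the theory of multilevel methods.
\newblock {\em Numer. Math.}, 64:455--476, 1993.

\bibitem{Brandt}
A.~Brandt.
\newblock Rigorous quantitative analysis of multigrid, I.
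\newblock {\em SIAM J. Numer. Anal.}, 31:1695--1730, 1994.

\bibitem{Brenner}
S.~C. Brenner.
\newblock Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions.
\newblock {\em SIAM J. Numer. Anal.}, 41:306--324, 2003.

\bibitem{CHXZ}
L.~Chen, M.~Holst, J.~Xu, and Y.~Zhu.
\newblock Local multilevel preconditioners for elliptic equations with jump coefficients on bisection grids.
\newblock {\em Comput. Vis. Sci.}, 15:271--289, 2012.

\bibitem{CT}
J.~M. Combes and L.~Thomas.
\newblock Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.
\newblock {\em Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{DSW}
M.~Dryja, M.~V. Sarkis, and O.~B. Widlund.
\newblock Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions.
\newblock {\em Numer. Math.}, 72:313--348, 1996.

\bibitem{GH}
I.~G. Graham and M.~J. Hagger.
\newblock Unstructured additive Schwarz--conjugate gradient method for elliptic problems with highly discontinuous coefficients.
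\newblock {\em SIAM J. Sci. Comput.}, 20:2041--2066, 1999.

\bibitem{Green}
A.~Greenbaum.
\newblock Comparison of splittings used with the conjugate gradient algorithm.
\newblock {\em Numer. Math.}, 33:181--193, 1979.

\bibitem{Griebel}
M.~Griebel.
\newblock Multilevel algorithms considered as iterative methods on semidefinite systems.
\newblock {\em SIAM J. Sci. Comput.}, 15:547--565, 1994.

\bibitem{HS}
M.~R. Hestenes and E.~Stiefel.
\newblock Methods of conjugate gradients for solving linear systems.
\newblock {\em J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{KXZ}
T.~V. Kolev, J.~Xu, and Y.~Zhu.
\newblock Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients.
\newblock arXiv:1411.7092, 2014.

\bibitem{Os94}
P.~Oswald.
\newblock {\em Multilevel Finite Element Approximation: Theory and Applications}.
\newblock Teubner, Stuttgart, 1994.

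\bibitem{Os99}
P.~Oswald.
\newblock On the robustness of the BPX-preconditioner with respect to jumps in the coefficients.
\newblock {\em Math. Comp.}, 68:633--650, 1999.

\bibitem{Rude}
U.~R\"ude.
\newblock Conjugate gradient methods are not efficient: experimental study of the locality limitation.
\newblock arXiv:2601.10322, 2026.

\bibitem{SCH}
P.~Soliman, F.~Cumaru, and A.~Heinlein.
\newblock Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs.
\newblock arXiv:2511.12726, 2025.

\bibitem{XZ}
J.~Xu and Y.~Zhu.
\newblock Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients.
\newblock {\em Math. Models Methods Appl. Sci.}, 18:77--105, 2008.

\bibitem{Zhu}
Y.~Zhu.
\newblock Analysis of a multigrid preconditioner for Crouzeix-Raviart discretization of elliptic PDE with jump coefficient.
\newblock arXiv:1110.5159, 2011.

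\end{thebibliography}

\end{document}
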